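# Completeness of the Devil's Staircase: Aubry's Conjecture in Every Dimension and the Exact Decay Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in the theory of modulated phases concerns the response of a ground state to a chemical potential: does its density change only by steps? Aubry conjectured that this *devil's staircase* is complete when the ground states are hyperbolic. This paper proves completeness for two kinds of chains, without any ordering or genericity assumption.

For Frenkel–Kontorova chains with $d$ degrees of freedom per site, every hyperbolic parameter outside a set of Hausdorff dimension at most $d-1$ lies in a plateau with rational rotation vector. The same holds for every lattice chain with exponentially decaying interactions.

We also determine how much decay completeness requires. All lattice chains whose interactions decay like $a_n$ have complete staircases if and only if $\sum_n n^{-2}\log(1/a_n)=\infty$. The proofs replace a ground state by its Markov approximation and bound the resulting periods with the chain rule for entropy.

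**Keywords:** devil's staircase, Aubry–Mather theory, Markov approximation, mutual information, dynamic programming

## 1. Introduction

Many systems choose a sequence of local states so as to minimize a long-run average cost. Examples are atoms on a periodic substrate, particles on a line of sites, and robots sampling a transect. When a reward $t$ is attached to a counted quantity, the optimal density of that quantity is a monotone function of $t$. Its graph often has infinitely many plateaus. The staircase is called *complete* if its derivative vanishes almost everywhere. This raises the following issue:

> When does short memory alone force the staircase to be complete?

Aubry [1] conjectured completeness for Frenkel–Kontorova chains with hyperbolic ground states, and verified it in solvable models [2]. With one degree of freedom per site, ground states are ordered like the orbits of a circle rotation. MacKay [16] showed in that setting that hyperbolic cantori have dimension zero, and Shi and Xue [20] proved the conjecture itself.

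The same ordering underlies the complete staircases of Bak and Bruinsma [3] and Burkov and Sinai [8] for convex repulsive pair interactions. It also underlies the zero-dimensional exceptional sets of Bousch [6] and Morris and Sidorov [19]. It is lost with several degrees of freedom, several species, or nonconvex interactions. To our knowledge, the general question has remained open in these cases.

Ergodic optimization treats a related issue for *typical* potentials. Periodic ground states are generic by Contreras [10], and prevalent by Gao, Shen and Zhang [11] and Hao, Koval and Li [13], in their respective settings. Such results leave any given model undecided. For merely continuous potentials, every compact convex set is a rotation set [15]. Bochi [4, Section 2] raises the question of what shapes occur at a prescribed regularity.

Our approach has parallels with the path planning work of Cao, Low and Dolan [9]. They replace a long-memory process by a Markov approximation, optimize by dynamic programming, and control the loss through the chain rule and the decay of correlations. We apply a Markov approximation to the law of the optimal configuration itself. Decay then bounds the loss of a periodic configuration, and mutual information bounds its period. The specific contributions are:

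- A bound on these periods that is summable over all dyadic memory lengths (Section 3).
- Rational locking for all lattice chains with exponential decay, and the exact decay threshold for completeness (Section 4).
- Aubry's conjecture for any number of degrees of freedom, with an exceptional set of dimension at most $d-1$ (Section 5).

## 2. Background

Logarithms are natural unless a base is shown. The letter $C$ denotes constants that may change from line to line.

### 2.1 Staircases

Each model below has a convex optimal value function $P:\mathbb R^d\to\mathbb R$. Its *staircase* is $\nabla P$.

- The staircase is *complete* if the Hessian of $P$ vanishes almost everywhere. The Hessian exists almost everywhere by Alexandrov's theorem.
- A *plateau* is a nonempty open set on which $P$ is affine.
- A parameter is *locked* if it lies in a plateau whose slope belongs to $\mathbb Q^d$.

Almost everywhere locking implies completeness. We call $r\in\mathbb R^d$ an *$\eta$-slope* at $t$ if
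$$P(t')\ge P(t)+r\cdot(t'-t)-\eta\qquad\text{for all }t'.\tag{1}$$

### 2.2 Lattice Chains

Let $A$ be a finite alphabet, $\sigma$ the shift on $A^{\mathbb N}$, and $g:A\to\mathbb Z^d$ a vector of counts. An *interaction* is a sequence of functions $\Phi_k:A^k\to\mathbb R$, $k\ge1$. Its decay is measured by
$$D(n)=\sum_{k>n}k\,\|\Phi_k\|_\infty ,$$
and we assume $D(0)<\infty$.

Put $f(x)=\sum_k\Phi_k(x_{1:k})$. A shift-invariant probability measure $\mu$ has energy $E(\mu)=\int f\,d\mu$ and density $\rho(\mu)=\int g(x_1)\,d\mu$. Define
$$P(t)=\max_\mu\,\{t\cdot\rho(\mu)-E(\mu)\}.\tag{2}$$
A maximizer is a *ground state* at $t$. If $\mu$ comes within $\eta$ of the maximum, then $\rho(\mu)$ is an $\eta$-slope at $t$.

### 2.3 Frenkel–Kontorova Chains

Let $h:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be $C^2$ and satisfy:

- $h(x+k,y+k)=h(x,y)$ for $k\in\mathbb Z^d$;
- $h(x,y)/|y-x|\to\infty$ as $|y-x|\to\infty$;
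- the maps $y\mapsto\partial_1h(x,y)$ and $x\mapsto\partial_2h(x,y)$ are diffeomorphisms of $\mathbb R^d$.

A *bond* is a point of $M=(\mathbb R^d\times\mathbb R^d)/\mathbb Z^d$, where $\mathbb Z^d$ acts diagonally. It has two endpoints in $\mathbb T^d$ and a displacement $y-x\in\mathbb R^d$. The equilibrium equation $\partial_2h(x,y)+\partial_1h(y,z)=0$ defines the twist map $T(x,y)=(y,z)$ of $M$.

A compactly supported probability measure on $M$ is *closed* if the two endpoints have the same law. Mather's $\alpha$-function is
$$P(t)=\sup_{\mu\text{ closed}}\int\big(t\cdot(y-x)-h(x,y)\big)\,d\mu .\tag{3}$$
The supremum is attained by $T$-invariant measures [12], again called ground states. Their mean displacements are their rotation vectors. We call $t$ *hyperbolic* if some ground state at $t$ is supported on a uniformly hyperbolic set of $T$.

## 3. Mutual Information-Based Closing

**Notations.** For a stationary process $X_1,X_2,\dots$ over a finite alphabet $A$, let
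$$H_n=H(X_{1:n}),\qquad I_n=I(X_{1:n};X_{n+1:2n})=2H_n-H_{2n}.$$

**Markov approximation.** Cut the process into blocks of length $n$, and let each block depend only on its predecessor. This raises the entropy in a controlled way. The information shared by adjacent blocks telescopes over scales:
$$\sum_{j\ge0}2^{-j}I_{2^j}=2\sum_{j\ge0}\Big(\frac{H_{2^j}}{2^j}-\frac{H_{2^{j+1}}}{2^{j+1}}\Big)\le2\log|A|.\tag{4}$$
When adjacent blocks share little information, the approximating chain must have a short cycle.

**Theorem 1 (Period Length).** *For each $n$ there are words $u_1,\dots,u_L\in A^n$, with $1\le L\le1+e^{1+I_n}$, such that every $u_iu_{i+1}$ has positive probability (indices modulo $L$). If $q_j$ denotes $nL$ for $n=2^j$, then*
$$\sum_{j\ge0}2^{-j}\log q_j\le2\log|A|+5.\tag{5}$$

Appendix A.1 contains the proof. Its combinatorial step, that a walk shorter than every cycle is determined by its set of vertices, is due to Bressaud and Quas [7]; see also [5, Appendix A.6]. Their counting argument gives subexponential periods, which would suffice for our proofs of Theorems 3 and 6. The mutual information bound gives the summability (5), and this is what locates the threshold.

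## 4. Staircases of Lattice Chains

**Periodic approximation.** Apply Theorem 1 to a ground state and repeat the word $u_1\cdots u_L$. A dynamic programming value function bounds the energy lost at the junctions.

**Theorem 2 (Performance Guarantee).** *For every $t$ there are sequences of periods $q_j$ satisfying (5) whose orbit measures come within $6\cdot2^{-j}D(2^j)$ of the maximum in (2).*

The proof is in Appendix B.1. The densities of these sequences are rational approximate slopes of $P$. Under exponential decay, they usually converge so fast relative to their denominators that they are eventually constant.

**Theorem 3 (Locking).** *If $D(n)\le Ce^{-bn}$ for some $b>0$, then the set of parameters that are not locked has Hausdorff dimension at most $d-1$.*

The proof is in Appendix B.2. The bound is attained already by $P(t)=\max(0,t_1)$.

**Slower decay.** Completeness survives somewhat beyond the exponential range.

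**Theorem 4 (Completeness).** *Suppose that*
$$\sum_{n\ge1}\frac{\log(1/D(n))}{n^2}=\infty,\tag{6}$$
*where $\log(1/0)=\infty$. Then the staircase is complete, and every plateau has rational slope.*

**Theorem 5 (Sharpness).** *Let $(a_n)$ be positive and nonincreasing, with $\sum_n n^{-2}\log(1/a_n)<\infty$. Let $U:\mathbb R\to\mathbb R$ be any convex function. There is a chain with $A=\{0,1\}$, $g(x)=x$ and $D(n)\le Ca_n$ such that*
$$P(t)=t\rho-U(\rho)\qquad\text{whenever }\rho\in[\tfrac5{11},\tfrac6{11})\text{ and }t\in\partial U(\rho).$$

The proofs are in Appendices B.3 and B.4. Theorem 5 has two implications:

(a) The choice $U(\rho)=\rho^2/2$ gives $P'(t)=t$ on an interval, so the staircase is incomplete.

(b) The choice $U(\rho)=|\rho-\rho_0|$ gives a plateau at any irrational $\rho_0$ in the stated range.

Hence each conclusion of Theorem 4 holds for all chains with $D(n)=O(a_n)$ **if and only if** $\sum_n n^{-2}\log(1/a_n)=\infty$. For example, decay $e^{-n/\log n}$ forces completeness, and decay $e^{-n/(\log n)^{1+\epsilon}}$ does not.

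## 5. Staircases of Frenkel–Kontorova Chains

The states are now continuous, but hyperbolicity supplies the short memory. An itinerary of length $n$ through a fine partition determines the middle of an orbit segment up to an exponentially small error. Theorem 1 can therefore be applied to the itineraries.

**Theorem 6 (Aubry's Conjecture in Every Dimension).** *For every chain of Section 2.3, the set of hyperbolic parameters that are not locked has Hausdorff dimension at most $d-1$. In particular, the staircase is complete on every open set of hyperbolic parameters.*

The proof is in Appendix C. Only one ground state at the given parameter needs to be hyperbolic, and no uniformity in $t$ is required. We claim no novelty for completeness when $d=1$.

## 6. Examples and Discussion

### 6.1 Pair Interactions of Arbitrary Sign

Take $A=\{0,1\}$ and $\Phi_{k+1}=J(k)x_1x_{k+1}$. If $J$ decays exponentially, the unlocked chemical potentials have Hausdorff dimension zero. If $|J(k)|\le e^{-k/\log k}$ for large $k$, the staircase is complete. Unlike in [3, 8], $J$ may oscillate arbitrarily. Those works, on the other hand, allow much slower decay for convex $J$.

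### 6.2 Strong Pinning

Let $h(x,y)=\frac12|y-x|^2+\kappa W(x)$, where $W$ is $C^2$ and periodic, $\min W=0$, and all global minima are nondegenerate. For large $\kappa$, which is the anti-integrable regime [17], every $t$ is hyperbolic.

Indeed, orbits in the support of a ground state minimize the action with fixed ends. Comparing $x_i$ with the minimum point of $W$ nearest to the midpoint of its neighbors gives $\kappa W(x_i)\le d/4$. Thus $\kappa\nabla^2W(x_i)\succeq \mathrm{Id}$ for large $\kappa$. The linearized equation then gives $|\xi_{i-1}|+|\xi_{i+1}|\ge3|\xi_i|$, and the cone criterion applies. By Theorem 6, these chains are locked almost everywhere, for every $d$.

### 6.3 Transect Sampling

In the setting of [9], let $A$ be the set of placements of the robots in one column. Let $g$ indicate the occupied rows, and let $t$ reward visits to each row. By the chain rule, maximizing the entropy per column of the measurements $Z$, plus the rewards, is problem (2) with
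$$\Phi_1=-H(Z_{x_1}),\qquad\Phi_k=I(Z_{x_1};Z_{x_k}\mid Z_{x_{2:k-1}})\quad(k\ge2).$$

With a squared exponential kernel and noise variance $v>0$, the covariance matrix $\Sigma$ of $Z_{x_{1:k}}$ has spectrum in $[v,C]$. Conjugate it by the diagonal matrix that equals $e^{\alpha i}$ on column $i$. For small $\alpha>0$, the Schur test shows that this changes $\Sigma$ by at most $v/2$ in norm, uniformly in the path. So the corner block $B_{1k}$ of $B=\Sigma^{-1}$ is $O(e^{-\alpha k})$, and
$$\Phi_k=-\tfrac12\log\det\big(\mathrm{Id}-B_{11}^{-1}B_{1k}B_{kk}^{-1}B_{k1}\big)=O(e^{-2\alpha k}).$$
By Theorem 3, the optimal visiting frequencies are rational and locally constant for almost every $t$.

## 7. Conclusion

A stationary sequence over a finite alphabet has a finite budget (4) of information to share across scales. This budget forces rational locking in hyperbolic and exponentially decaying chains, and it determines exactly which decay rates force completeness.

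Locking concerns densities, and we do not assert that the ground states themselves are periodic. Two questions are left open. Under (6) alone, we do not know whether the plateaus have full measure. Also, the examples of Theorem 5 use many-body terms, so the threshold for pair interactions may be different.

## Appendix A. Closing and Convexity

### A.1 Proof of Theorem 1

Form a directed graph on the $n$-words of positive probability, with an arc $u\to u'$ when $uu'$ has positive probability. Every vertex has an outgoing arc, so there is a shortest closed walk. Let $L$ be its length and put $\ell=L-1$. We may assume $\ell\ge1$.

A walk with $\ell$ vertices repeats none of them, by the minimality of $L$. It is also determined by its vertex set. Otherwise, two consecutive vertices $u\to u'$ of one walk would occur in the opposite order in another. Following the second walk from $u'$ to $u$ and returning along the arc would give a closed walk of length at most $\ell$.

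Let $Y_1,\dots,Y_\ell$ be the stationary Markov chain whose consecutive pairs have the law of $(X_{1:n},X_{n+1:2n})$. The chain rule gives
$$H(Y_{1:\ell})=\ell H_n-(\ell-1)I_n .$$
Reorder $Y_{1:\ell}$ by an independent uniform permutation. The result determines the vertex set, hence the walk, hence the permutation. Each of its $\ell$ entries has entropy $H_n$. Therefore
$$H(Y_{1:\ell})+\log\ell!\le\ell H_n .$$
Since $\ell!\ge(\ell/e)^\ell$, this yields $\ell\le e^{1+I_n}$.

Finally, $\log q_j\le j\log2+\log(1+e)+I_{2^j}$. Summing with (4) gives (5). ∎

### A.2 Proof of Some Lemmas

Let $P:\mathbb R^d\to\mathbb R$ be convex. Call $t$ *regular* if there are $\rho\in\mathbb R^d$, $\gamma\in(0,1)$ and $C$ such that
$$0\le P(t+v)-P(t)-\rho\cdot v\le C|v|^{1+\gamma}\qquad\text{for }|v|\le1.\tag{7}$$
In that case $\rho=\nabla P(t)$. The first lemma is standard potential theory.

**Lemma 7.** *The set of non-regular points has Hausdorff dimension at most $d-1$.*

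*Proof.* The distributional Laplacian $\nu$ of $P$ is a nonnegative Radon measure. Fix $\gamma\in(0,1)$. By the density theorem [18, Theorem 6.9], the set of $t$ with
$$\limsup_{s\to0}\ \nu(B(t,s))/s^{d-1+\gamma}=\infty$$
has zero $(d-1+\gamma)$-dimensional Hausdorff measure. At any other $t$, we have $\nu(B(t,s))\le Cs^{d-1+\gamma}$ for $s\le2$.

Choose a subgradient $\rho$ at such a point, and set $Q(v)=P(t+v)-P(t)-\rho\cdot v\ge0$. By Green's formula, the mean of $Q$ on the sphere of radius $R\le2$ about $0$ is
$$c_d\int_0^R\nu(B(t,s))\,s^{1-d}\,ds\le CR^{1+\gamma}.$$
By convexity, $Q(v)$ is at most the mean of $Q$ on $B(v,|v|)$. Since $Q\ge0$, this is at most $2^d$ times its mean on $B(0,2|v|)$. This proves (7).

The non-regular set thus has dimension at most $d-1+\gamma$ for every $\gamma$. ∎

**Lemma 8.** *Let $t$ be regular, with gradient $\rho$. Suppose that, for all large $j$, $r_j\in q_j^{-1}\mathbb Z^d$ is an $\eta_j$-slope at $t$, where $\eta_j\to0$ and $\sum_j2^{-j}\log q_j<\infty$.*

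*(a) If $\eta_j\le Ce^{-b2^j}$ with $b>0$, then $\rho\in\mathbb Q^d$.*

*(b) If $\sum_j2^{-j}\log(1/\eta_j)=\infty$, then each coordinate of $\rho$ is rational or a Liouville number.*

*Proof.* For an $\eta$-slope $r$ with $0<\eta\le1$, (1) and (7) give $(r-\rho)\cdot v\le\eta+C|v|^{1+\gamma}$. Take $v$ of length $\eta^{1/(1+\gamma)}$ in the direction of $r-\rho$. For large $j$ this gives
$$|r_j-\rho|\le C\eta_j^{\gamma/2}.\tag{8}$$
If some $\eta_j=0$, then $\rho=r_j$ and we are done.

(a) Since $\log q_j=o(2^j)$, (8) implies $|r_j-r_{j+1}|<1/(q_jq_{j+1})$ for large $j$. Hence $r_j=r_{j+1}$ for large $j$, and their common value is $\rho$.

(b) Comparing the two series gives
$$\liminf_j\ \frac{\log(2q_j)}{\log(1/\eta_j)}=0.$$
By (8), for every $K$ there is a $j$ with $|r_j-\rho|<(2q_j)^{-K}$. So every irrational coordinate of $\rho$ is Liouville. ∎

**Lemma 9.** *Let $S\subset\mathbb R^d$, and suppose $\nabla P(t)\in\mathbb Q^d$ at every regular $t\in S$. Then the unlocked points of $S$ have Hausdorff dimension at most $d-1$.*

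*Proof.* For $r\in\mathbb Q^d$, let $F_r$ be the set of minimizers of $P(t)-r\cdot t$. It is closed and convex, its interior points are locked, and its boundary has dimension at most $d-1$. An unlocked point of $S$ is either non-regular or lies on one of these countably many boundaries. Lemma 7 finishes the proof. ∎

## Appendix B. Lattice Chains

### B.1 Proof of Theorem 2

Fix $t$ and a ground state $\mu$. Put
$$c(x)=f(x)-t\cdot g(x_1)+P(t),\qquad S_pc=\sum_{i=0}^{p-1}c\circ\sigma^i .$$
The integral of $c$ is nonnegative for every invariant measure and zero for $\mu$.

If $x$ and $y$ agree in their first $n\ge0$ symbols and $w$ is a word of length $p$, then
$$|S_pc(wx)-S_pc(wy)|\le2D(n).\tag{9}$$
Indeed, only terms $\Phi_k$ with $k>n$ can differ, and at most $k$ translates of each do.

We use the usual value function, or sub-action (see [4]):
$$V(x)=\inf_wS_{|w|}c(wx),$$
where $w$ ranges over finite words, including the empty one. Since $S_{|w|}c(w^\infty)\ge0$ for nonempty $w$, (9) gives $-2D(0)\le V\le0$. It also gives
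$$|V(x)-V(y)|\le2D(n)\qquad\text{if }x_{1:n}=y_{1:n}.\tag{10}$$
Restricting to words that end in $x_1$ shows that $V(\sigma x)\le V(x)+c(x)$. Thus
$$G=c+V-V\circ\sigma$$
is continuous and nonnegative, and $\int G\,d\mu=0$. So $G$ vanishes on the forward-invariant set $\operatorname{supp}\mu$.

Take $u_1,\dots,u_L$ from Theorem 1 applied to $\mu$, and let $y=(u_1\cdots u_L)^\infty$. The point $y^i=\sigma^{(i-1)n}y$ begins with $u_iu_{i+1}$, and so does some $x^i\in\operatorname{supp}\mu$. Since $S_nG=S_nc+V-V\circ\sigma^n$, (9) and (10) give
$$S_nG(y^i)=S_nG(y^i)-S_nG(x^i)\le6D(n).$$
Summing over $i$ yields $S_{nL}c(y)\le6LD(n)$. The loss per site is therefore at most $6D(n)/n$. Take $n=2^j$. ∎

### B.2 Proof of Theorem 3

At every $t$, Theorem 2 provides $\eta_j$-slopes in $q_j^{-1}\mathbb Z^d$, with $\eta_j=6D(2^j)$ and $q_j$ satisfying (5). Apply Lemma 8(a), and then Lemma 9 with $S=\mathbb R^d$. ∎

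### B.3 Proof of Theorem 4

Since $D$ is nonincreasing, (6) is equivalent to
$$\sum_j2^{-j}\log(1/D(2^j))=\infty.\tag{11}$$

**Completeness.** Let $\mathcal N$ be the Lebesgue null set of rational and Liouville numbers. By Theorem 2 and Lemma 8(b), $\partial_iP(t)\in\mathcal N$ at every regular $t$. By Lemma 7 and Fubini's theorem, on almost every line parallel to the $i$-th axis, almost every point is regular.

On such a line, the right derivative $\chi$ of $P$ is nondecreasing and is continuous at regular points. The Stieltjes measure $d\chi$ of a Borel set of continuity points is at most the Lebesgue measure of its image. Hence $d\chi$ vanishes on a set of full Lebesgue measure, and $\chi'=0$ almost everywhere.

So the Hessian of $P$ has zero diagonal almost everywhere. Being positive semidefinite, it vanishes there.

**Plateaus.** Suppose $P$ is affine near $t$ with slope $\rho$, and $\rho_i$ is irrational. A ground state $\mu$ at $t$ has density $\rho$. It is therefore also a ground state at $t+\tau e_i$ for some small $\tau>0$.

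Let $V$ and $V'$ be the value functions at these two parameters, and put $\Theta=(V'-V)/\tau$. Subtracting the two identities $G=0$ gives
$$\Theta(\sigma x)=\Theta(x)-g_i(x_1)+\rho_i\qquad\text{on }\operatorname{supp}\mu.\tag{12}$$
The law of $\Theta$ modulo $1$ is thus invariant under an irrational rotation, so it is uniform.

Put $\epsilon_n=4D(n)/\tau$. By (10), $\Theta(\sigma^nx)$ is within $\epsilon_n$ of a function $\beta(x_{n+1:2n})$. By (10) and (12), it is almost surely also within $\epsilon_n$ of a function $\alpha(x_{1:n})$. So the event $|\alpha-\beta|\le2\epsilon_n$ has probability one under the joint law of the two blocks.

Under the product of their laws, this event forces two independent copies of $\Theta$ to lie within $4\epsilon_n$ of each other. That has probability at most $8\epsilon_n$. The data processing inequality gives
$$I_n\ge\log\frac1{8\epsilon_n}.$$
Together with (11), this contradicts (4). ∎

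### B.4 Proof of Theorem 5

We build binary sequences that store their own phase at every scale, using the standard hierarchical layout of Toeplitz sequences. We may assume $a_n\le1$.

**Step 1: Storage.** Set
$$N_j=2^{j+6},\qquad b_j=\big\lceil\log_2(4^jN_j/a_{N_{j+1}})\big\rceil,\qquad\delta_j=N_j2^{-b_j}\le4^{-j}a_{N_{j+1}} .$$
The hypothesis gives $\sum_j2^{-j}b_j<\infty$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}2b_j2^{-j}\le1$.

For $j\ge j_0$, choose pairwise disjoint sets $R_j\subset\mathbb Z$, where $R_j$ is a union of $2b_j$ residue classes modulo $2^j$. The last inequality allows this to be done inductively.

**Step 2: Three tracks.** For $s\in[0,1)$ and $i\ge1$, let
$$\theta_i=is-\lfloor is\rfloor,\qquad\varepsilon_i=\lfloor(i+1)s\rfloor-\lfloor is\rfloor\in\{0,1\}.$$
Let $m_i\in\{0,1\}$ be the parity of the exponent of $2$ in $i$.

Define bits $z_i$ as follows. For $j\ge j_0$ and $k\ge1$, the $2b_j$ sites of $R_j$ in $[k2^j,(k+1)2^j)$ carry, in order, the first $b_j$ binary digits of $s$ and of $\theta_{k2^j}$. All other $z_i$ are $0$.

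Any $2^{j+1}$ consecutive values of $m_i$ determine their position modulo $2^j$. To see this, suppose the position is known modulo $2^l$, with $l<j$. The window contains at least four consecutive multiples $2^lk$ of $2^l$. For odd $k$ the marker is congruent to $l$ modulo $2$, and for $k\equiv2\pmod4$ it is not. So some multiple has a marker not congruent to $l$, and any such multiple has even $k$. This fixes the position modulo $2^{l+1}$.

**Step 3: Binary coding.** Write $\bar b=1-b$. Let $y^s$ be the concatenation, over $i\ge1$, of the eleven-letter blocks
$$1\ 1\ 1\ 0\ \varepsilon_i\ 0\ m_i\ \bar m_i\ z_i\ \bar z_i\ 0 .$$
Each block contains $5+\varepsilon_i$ ones, and $111$ occurs only at the start of a block. With $\rho=(5+s)/11$, put
$$\Delta^s_p=s+p\rho-\sum_{k=1}^py^s_k\qquad(p\ge0).$$
Then $\Delta^s_{11(i-1)}=\theta_i$, so $|\Delta_p^s|\le12$. Moreover,
$$y^s_{p+1}+\Delta^s_{p+1}-\Delta^s_p=\rho.\tag{13}$$

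We claim that, for $j\ge j_0$,
$$(\sigma^py^s)_{1:N_j}=(\sigma^{p'}y^{s'})_{1:N_j}\quad\Longrightarrow\quad|\Delta^s_p-\Delta^{s'}_{p'}|\le\delta_j.\tag{14}$$
The common word shows its block boundaries and contains $2^{j+1}$ consecutive full blocks. By Step 2, corresponding block indices in the two sequences agree modulo $2^j$. So at a common offset $o\le N_j$, both windows contain $2^j$ full blocks, the first of which has index divisible by $2^j$. The digits stored there give
$$|s-s'|\le2^{-b_j},\qquad|\Delta^s_{p+o}-\Delta^{s'}_{p'+o}|\le2^{-b_j}.$$
Running (13) backward through the $o$ common letters bounds the difference in (14) by $(1+o/11)2^{-b_j}\le\delta_j$.

**Step 4: Reading the phase.** Call a word $w$ of length $N_j$ *admissible* if it begins some $\sigma^py^s$. For each admissible word, choose one such pair $(s,p)$ and put $\Delta(w)=\Delta^s_p$. On admissible words of length $N_j$, define
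$$\psi_{j_0}(w)=\Delta(w),\qquad\psi_j(w)=\Delta(w)-\Delta(w_{1:N_{j-1}})\quad(j>j_0).$$
Let $\psi_j=0$ on all other words. By (14), $|\psi_j|\le\delta_{j-1}$ for $j>j_0$. Hence
$$\Theta_J(x)=\sum_{j=j_0}^J\psi_j(x_{1:N_j})$$
converges uniformly to a continuous function $\Theta$ on $\{0,1\}^{\mathbb N}$. At $x=\sigma^py^s$ the sum telescopes, and (14) gives $\Theta(\sigma^py^s)=\Delta^s_p$.

**Step 5: The interaction.** Define
$$f(x)=U\big(x_1+\Theta(\sigma x)-\Theta(x)\big),$$
and define $f_j$ in the same way from $\Theta_j$. The function $f_j$ depends on $N_j+1$ letters. Set
$$\Phi_{N_{j_0}+1}=f_{j_0},\qquad\Phi_{N_j+1}=f_j-f_{j-1}\quad(j>j_0),$$
and let all other $\Phi_k$ vanish. These terms sum to $f$.

Since $U$ is Lipschitz on bounded sets, $\|\Phi_{N_j+1}\|_\infty\le C4^{-j}a_{N_j}$, where $C$ absorbs the case $j=j_0$. Therefore
$$D(n)\le C\sum_{j:\,N_j\ge n}2^{-j}a_{N_j}\le Ca_n .$$

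For every invariant $\mu$, Jensen's inequality gives $E(\mu)\ge U(\rho(\mu))$. By (13), the argument of $U$ equals $\rho$ along the orbit of $y^s$. So any weak limit of the empirical measures of $y^s$ has density $\rho$ and energy $U(\rho)$.

If $t\in\partial U(\rho)$, then $\rho$ maximizes $r\mapsto tr-U(r)$. This limit measure is then a ground state, and $P(t)=t\rho-U(\rho)$. ∎

## Appendix C. Frenkel–Kontorova Chains: Proof of Theorem 6

Fix a hyperbolic $t$ and a ground state $\mu$ with hyperbolic support $\Lambda$. Put
$$c(x,y)=h(x,y)-t\cdot(y-x)+P(t).$$

**Value function.** Let $V(y)$ be the infimum of $\sum_{i=1}^pc(x_{i-1},x_i)$ over all $p\ge1$ and all chains ending at $x_p=y$.

Any chain can be closed modulo $\mathbb Z^d$ by one further bond of length at most $\sqrt d$. Closed chains have nonnegative cost by (3). So $V$ is bounded below. It is also periodic, and $V(y)\le c(y,y)$. Separating the last bond gives
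$$V(y)=\inf_x\{\min(V(x),0)+c(x,y)\}.$$
By superlinearity, only $x$ within a fixed distance of $y$ matter in this infimum. Hence $V$ is Lipschitz.

The function $G(x,y)=c(x,y)+V(x)-V(y)$ is thus nonnegative and locally Lipschitz on $M$. Since $\int G\,d\mu=0$, it vanishes on $\Lambda$.

**Closing.** We use the following standard property of hyperbolic sets [14, Proposition 6.4.16]. There are $\delta>0$, $\lambda\in(0,1)$ and $C$ such that, for even $n$ and $z,z'\in\Lambda$,
$$\max_{0\le i<n}\operatorname{dist}(T^iz,T^iz')\le\delta\quad\Longrightarrow\quad\operatorname{dist}(T^{n/2}z,T^{n/2}z')\le C\lambda^n.\tag{15}$$

Partition $\Lambda$ into finitely many Borel sets of diameter at most $\delta$. Under $\mu$, the itineraries form a stationary process. For $n=2^j\ge2$, take $u_1,\dots,u_L$ from Theorem 1, and choose $z_i\in\Lambda$ whose itinerary begins with $u_iu_{i+1}$. The itineraries of $T^nz_i$ and $z_{i+1}$ both begin with $u_{i+1}$. By (15),
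$$\operatorname{dist}(T^{3n/2}z_i,T^{n/2}z_{i+1})\le C\lambda^n.\tag{16}$$

For $i=1,\dots,L$ in turn, list the bonds $T^{n/2}z_i,\dots,T^{3n/2-1}z_i$. Within each segment, consecutive bonds share an endpoint in $\mathbb T^d$. By (16), moving the last endpoint of each segment by at most $C\lambda^n$ joins it to the next segment, cyclically.

The result is a closed chain of $q_j=nL$ bonds, so its total displacement lies in $\mathbb Z^d$. The uniform measure $\nu_j$ on its bonds is closed, and its mean displacement $r_j$ lies in $q_j^{-1}\mathbb Z^d$. Every bond is within $C\lambda^n$ of $\Lambda$, so
$$\int c\,d\nu_j=\int G\,d\nu_j\le C\lambda^{2^j}.$$

By (3), $r_j$ is a $C\lambda^{2^j}$-slope at $t$, and the periods $q_j$ satisfy the summability in (5). Lemma 8(a) shows that $\nabla P(t)\in\mathbb Q^d$ whenever $t$ is regular. Lemma 9, applied to the set of hyperbolic parameters, completes the proof. ∎
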